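\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\beta^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Elfving's Bound in High Dimensional Linear Models\\ Costs $s\log p$ Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate a linear functional of an $s$-sparse vector in $\R^p$ from $n\le p$ responses, selected from a known pool of bounded covariates that admits a well-conditioned design. We give a nonadaptive design and an estimator that match the unconstrained $c$-optimal bound for $n-O(s\log p)$ observations, and we exhibit pools on which every sequential procedure suffers a loss of this order. Hence $s\log p=o(n)$ suffices to attain Elfving's variance and cannot be weakened in general. The earlier guarantee required $s\log^{3/2}p=o(\sqrt n)$ and had the variance of a constrained design, which can be larger by an unbounded factor.
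\end{abstract}

\section{Introduction}

An experimenter holds a list of covariate vectors $x_1,\dots,x_N\in\R^p$ and can afford $n$ responses from the model
\[
y=\ip{x}{\bs}+\varepsilon .
\]
The goal is to estimate $\gamma=\ip{c}{\bs}$. Elfving \cite{elfving} found the smallest variance, $\sigma^2\rho^2/n$, that a linear unbiased estimator could have if observations were divisible. Rounding his design to whole observations wastes at most $p$ of them \cite{PR}. This is negligible in fixed dimension and says nothing when $n\le p$. We determine what replaces $p$ when $\bs$ has at most $s$ nonzero entries.

Most work on inference in sparse models takes the covariate distribution as given. For Gaussian covariates with known covariance, debiasing works up to sparsity of about $n/\log p$ \cite{CG,JM,vdG,BZ,XH}. Hoppe et al.\ \cite{hoppe} treat coordinates in bounded orthonormal systems when $n\gtrsim s\log p\,\max(\log^2s,\log p)$, and Voltarelli and Oliveira \cite{VO} weaken the tail assumptions. On the design side, Jang, Zhang and Jun \cite{popart} optimize a coordinatewise error bound in sparse models. Camilleri et al.\ \cite{camilleri} and Mutn\'y and Krause \cite{MK} construct designs for parameters of bounded Hilbert norm. Limits on adaptive sensing of the whole vector are given in \cite{ACD}.

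The closest work is that of Eftekhari, Banerjee and Ritov \cite{EBR}, abbreviated EBR; we refer throughout to the 2020 preprint. Their Theorem 1 concerns the debiased lasso for bounded covariates, sampled from a design whose second moment matrix satisfies $\lambda_\star I\preccurlyeq\Sigma\preccurlyeq\lambda^\star I$. Under $s\log^{3/2}p=o(\sqrt n)$, it asserts a normal limit with variance $\sigma^2c^T\Sigma^{-1}c$ and a standardized remainder of order $s\log^{3/2}(p)/\sqrt n$. They minimize this variance subject to the eigenvalue constraints, and show by example that their estimator can fail without the constraints.

\subsection{Contributions}
\begin{enumerate}
\item We attain the unconstrained variance $\sigma^2\rho^2/n$ for every estimable $c$, up to a factor $1+O(s\log p/n)$, even when Elfving's design is singular (Theorem \ref{thm:main}). The standardized remainder is of order $\sqrt{s\log p/n}$. No upper eigenvalue bound and no bound on the size of $\bs$ are needed, and $N<p$ is allowed. A polynomial-time version has the same normal limit whenever $s\log p=o(n)$.
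\item The relative loss $s\log p/n$ cannot be reduced in general, by any estimator or sequential design (Theorem \ref{thm:sharp}). In the terminology of Hodges and Lehmann \cite{HL}, the worst-case deficiency relative to Elfving's bound is of order $s\log p$, with no logarithmic gap.
\end{enumerate}

\subsection{Notation and Definitions}
A design is a probability vector $w$ on $\{1,\dots,N\}$, and $\Sigma_w=\sum_iw_ix_ix_i^T$. We write $\|h\|_\Sigma^2=h^T\Sigma h$ and $L=\log(2p)$. The vector $h_S$ equals $h$ on $S$ and vanishes elsewhere, and $\mathrm e_j$ is the $j$th basis vector. The standard normal density and distribution function are $\varphi$ and $\Phi$. Total variation distance is $\TV$, and $H^2(Q_0,Q_1)=\int(\sqrt{dQ_0}-\sqrt{dQ_1})^2$. The letter $C$ denotes absolute constants that may change from line to line.

\subsection{Problem Formulation}
At time $t$ the experimenter selects an index $I_t$, sets $X_t=x_{I_t}$, and observes
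\[
y_t=\ip{X_t}{\bs}+\varepsilon_t,\qquad \|\bs\|_0\le s .
\]
The errors are iid with mean zero and variance $\sigma^2>0$. In a \emph{sequential procedure}, $I_t$ may be any function of the earlier responses and of a random seed independent of the errors; the estimate is a function of the seed and all $n$ responses. We assume that $3\le n\le p$ and that $c\ne0$ lies in the span of the $x_i$.

\subsection{$c$-optimality in low dimensions}
Elfving's theorem identifies the optimal variance through
\[
\rho=\min\Big\{\|b\|_1:\ \sum_ib_ix_i=c\Big\}.
\]
Call a design $w$ with weights $a\in\R^N$ an \emph{unbiased pair} if $\sum_iw_ia_ix_i=c$, and put
\[
V=\sum_iw_ia_i^2,\qquad \bar a=\max_{i:\,w_i>0}|a_i| .
\]
Taking $b_i=w_ia_i$ shows that $\rho^2\le V\le\bar a^2$. If $b$ attains $\rho$, the \emph{Elfving pair} $w_i=|b_i|/\rho$, $a_i=\rho\sgn(b_i)$ gives equality throughout. EBR use the weights $a_i=c^T\Sigma_w^{-1}x_i$, for which $V=c^T\Sigma_w^{-1}c$. So $\rho^2$ never exceeds the value of their program.

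\section{Debiased Inference at the Elfving Variance}

Fix an unbiased pair $(w,a)$. The procedure also uses an exploratory design $w^0$, its conditioning constant $\phi$, and a noise bound $\nu$, all specified in Theorem \ref{thm:main}. Set
\[
q=s/\phi^2,\qquad r=4000\,\nu\sqrt q .
\]

\noindent\textbf{Sampling.} Draw $m\le CqL$ observations iid from $w^0$, and compute the rough estimate $\tilde\beta$ of Proposition \ref{prop:pilot}. With high probability it is within $\ell_1$ distance $r$ of $\bs$. Draw the other $n'=n-m$ observations iid from $w$, and number them $t=1,\dots,n'$. All indices can be drawn before any response is seen. Let $n_1=\lceil n'/2\rceil$.

\medskip\noindent\textbf{Filtering.} Let $\mathcal G$ consist of $0$ and the $s$-sparse vectors $\theta\in(\nu p^{-2}\mathbb Z)^p$ with $\|\theta-\tilde\beta\|_\infty\le2r$. For $t\le n_1$ define a distribution on $\mathcal G$ and a denoised response by
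\begin{equation}\label{eq:filter}
\pi_t(\theta)\propto\exp\Big(-\frac1{4\nu^2}\sum_{k\le t}(y_k-\ip{X_k}{\theta})^2\Big),
\qquad \check y_t=\sum_{\theta\in\mathcal G}\pi_t(\theta)\ip{X_t}{\theta}.
\end{equation}
The value $\check y_t$ depends on $y_t$, so it is not a prediction.

\medskip\noindent\textbf{Prediction.} Feed the denoised responses to the exponentiated gradient algorithm \cite{KW}, with step $\kappa=1/4$. That is, let $\omega_1$ be uniform on the $2p$ vectors $e\in\{\pm\mathrm e_j\}$, and for $t\le n_1$ set
\begin{equation}\label{eq:eg}
\beta_t=\tilde\beta+r\sum_e\omega_t(e)\,e,\qquad
\omega_{t+1}(e)\propto\omega_t(e)\exp\Big(-\frac\kappa r\big(\ip{X_t}{\beta_t}-\check y_t\big)\ip{X_t}{e}\Big).
\end{equation}
For $t>n_1$, let $\beta_t$ be the average of $\beta_1,\dots,\beta_{n_1}$. The estimators are
\[
\hat\gamma=\frac1{n'}\sum_{t=1}^{n'}\Big[\ip{c}{\beta_t}+a_{I_t}\big(y_t-\ip{X_t}{\beta_t}\big)\Big],
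\qquad
\hat\sigma^2=\frac1{n'}\sum_{t=1}^{n'}\big(y_t-\ip{X_t}{\beta_t}\big)^2 .
\]
The first is a sequential form of the difference estimator from survey sampling \cite{CSW}. Lee and Ma \cite{LM} have related the error of such estimators to online regret.

The sum in \eqref{eq:filter} has $p^{O(s)}$ terms. The \emph{unfiltered version} takes $\check y_t=y_t$ and $\kappa=\sqrt{qL/n}$ instead, and runs in polynomial time.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ for which the following holds. Assume:
\begin{enumerate}
\item $\|x_i\|_\infty\le1$ for all $i$.
\item $\Sigma:=\Sigma_{w^0}$ satisfies $\|h\|_\Sigma\ge\phi\|h\|_2$ whenever $\|h\|_1\le8\sqrt s\,\|h\|_2$, where $\phi>0$.
\item $\E e^{\lambda\varepsilon_t}\le e^{\lambda^2\nu^2/2}$ for all real $\lambda$.
\item $n\ge C_0\,qL$.
\end{enumerate}
Let $\Delta=qL$, or $\Delta=\sqrt{nqL}$ for the unfiltered version, and write
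\[
\sqrt{n'}(\hat\gamma-\gamma)=\frac1{\sqrt{n'}}\sum_{t=1}^{n'}a_{I_t}\varepsilon_t+R_n .
\]
Let $\E'$ denote expectation given the exploratory sample. For every $s$-sparse $\bs$, that sample determines an event $\mathcal E$ with $\p(\mathcal E)\ge1-4/p$ such that:
\begin{itemize}
\item (Remainder) On $\mathcal E$, we have $\E'R_n=0$ and $\E'R_n^2\le C\nu^2\bar a^2\Delta/n$.
\item (Variance) On $\mathcal E$, we have $n\,\E'(\hat\gamma-\gamma)^2\le\sigma^2V+C\nu^2\bar a^2\Delta/n$.
\item (Normal Limit) Along any sequence of problems with $\nu/\sigma$ bounded and $\bar a^2\Delta/(Vn)\to0$,
\[
\frac{\sqrt n(\hat\gamma-\gamma)}{\hat\sigma\sqrt V}\to_dN(0,1).
\]
For the Elfving pair, $V=\bar a^2=\rho^2$, and in both versions the last condition reads $s\log p=o(\phi^2n)$.
\item (Second-Order Accuracy) For the Elfving pair and Gaussian errors, with $\nu=\sigma$,
\[
\sup_{x\in\R}\Big|\p\Big(\frac{\sqrt n(\hat\gamma-\gamma)}{\sigma\rho}\le x\Big)-\Phi(x)\Big|\le\frac{C\Delta}n .
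\]
\end{itemize}
\end{theorem}

\noindent\textbf{Discussion.}
1. If the entries are bounded by $M$, divide the $x_i$ and $c$ by $M$ and multiply $\bs$ by $M$. Any design allowed by EBR can then serve as $w^0$, with $\phi^2=\lambda_\star/M^2$. Their hypotheses therefore imply ours for large $n$.

2. The second assumption concerns only the $O(qL)$ exploratory draws. It permits a singular $\Sigma$, and hence $N<p$, provided a suitable $w^0$ is known. Nothing is assumed about the spectrum of $\Sigma_w$.

3. A simpler plan is to mix a fraction $\eta$ of $w^0$ into $w$ and use the lasso. For constant $\phi$, the usual lasso rate suggests a relative loss of $\eta+s\log p/(\eta n)$, which is at best of order $\sqrt{s\log p/n}$. Reaching $s\log p/n$ requires a fast prediction rate under a singular design.

4. Exponential weights give such rates, but their prediction bounds carry the squared range of the responses as a factor \cite{gerch}. Here that would give $r^2s\log p$, which is of order $\nu^2s^2\log p$. We use exponential weights only to denoise, where the range is harmless, and leave prediction to \eqref{eq:eg}. The two costs then add, giving $\nu^2s\log p+r^2\log p$.

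\medskip
For a general pair, some condition on the weights is needed for a normal limit. The statement in EBR's preprint omits one.

\begin{example}
Let the $x_i$ be the rows of a Hadamard matrix of order $p=2n$, let $w$ be uniform, and let $c=x_1$. Then $\Sigma_w=I$. Under EBR's Poisson sampling, $x_1$ is drawn $N_1\sim\mathrm{Poisson}(1/2)$ times. The ratio $c^T\hat\Sigma c/c^Tc$ of empirical to population variance equals $2N_1$, so it does not tend to one. The noise term is zero with probability $e^{-1/2}$. Here $\bar a^2/V=p$, whereas the Elfving pair always has $\bar a^2/V=1$.
\end{example}

We now turn to optimality. Let the errors be $N(0,\sigma^2)$ with $\sigma$ known. Fix $\alpha\in(0,1)$ and $z=\Phi^{-1}(1-\alpha/2)$. Define $\ell_n$ as the infimum of those $\ell$ for which some sequential procedure satisfies
\[
\p_{\bs}(|\hat\gamma-\gamma|>\ell)\le\alpha\quad\text{for every $s$-sparse }\bs .
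\]
Also let $\rho_s=\sup\{\ip ch:\|h\|_0\le s,\ \max_i|\ip{x_i}h|\le1\}$. Without the sparsity constraint this is the linear program dual to the one defining $\rho$.

\begin{theorem}\label{thm:sharp}
There are positive constants $k_\alpha$ and $C_\alpha$, depending only on $\alpha$, with the following properties.
\begin{itemize}
\item[(a)] Under assumptions 1 and 2, if $n\ge C_\alpha qL$, then
\[
\frac{z\sigma\rho_s}{\sqrt n}\le\ell_n\le\frac{z\sigma\rho}{\sqrt n}\Big(1+C_\alpha\frac{s\log p}{\phi^2n}\Big).
\]
\item[(b)] Let $n\ge C_\alpha$, $p\ge n^8$ and $2\le s\le n/\log p$. There is a pool in $[-1,1]^p$ whose uniform design satisfies $\frac18I\preccurlyeq\Sigma\preccurlyeq2I$ and on which, for $c=\mathrm e_1$,
\[
\ell_n\ge\frac{z\sigma\rho}{\sqrt n}\Big(1+k_\alpha\frac{s\log p}n\Big).
\]
\end{itemize}
\end{theorem}

The pool in (b) is an intercept followed by independent bounded covariates, and the conclusion holds for most realizations. Since $\ell_n$ is nondecreasing in $s$, part (b) also shows that $s\log p=o(n)$ cannot be relaxed in general.

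\begin{remark}[Several targets]
EBR ask about targets $T\bs$ with $T\in\R^{k\times p}$. Take $a_i\in\R^k$ with $\sum_iw_ia_ix_i^T=T$. The remainder and variance bounds then hold with Euclidean norms, by the same proof and with constants free of $k$. Minimize $\sum_i\|b_i\|_2$ subject to $\sum_ib_ix_i^T=T$, and set $w_i\propto\|b_i\|_2$ and $a_i=b_i/w_i$. As before, $\bar a^2=V\le\operatorname{tr}(T\Sigma_{w'}^{-1}T^T)$ for every nonsingular design $w'$.
\end{remark}

\section{Application}

Consider the Walsh--Hadamard analogue of EBR's imaging problem. Index the $p=2^d$ pixels and the measurements by $\{0,1\}^d$, and let $x_{ij}=(-1)^{\ip ij}$. The uniform design has $\Sigma=I$, so $\phi=1$. The target is the mean intensity over a dyadic rectangle $Q$ with $k$ pixels. Thus $Q$ is obtained by fixing some bits of $j$, and $c=\mathbf 1_Q/k$.

We have $|\ip{x_i}c|=1$ for the $p/k$ indices $i$ supported on the fixed bits, and $\ip{x_i}c=0$ otherwise. The only representation of $c$ is $b_i=\ip{x_i}c/p$, so $\rho=1/k$. Taking $h=\mathrm e_j$ with $j\in Q$ gives $\rho_s=\rho$. Theorem \ref{thm:sharp}(a) now yields
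\[
\ell_n=\frac{z\sigma}{k\sqrt n}\Big(1+O\Big(\frac{s\log p}n\Big)\Big)\qquad\text{for }n\ge C_\alpha sL .
\]
This holds even if $n\ll p/k$, when most points of the optimal design are never observed. Every design with $\Sigma_w\preccurlyeq\lambda^\star I$ has $c^T\Sigma_w^{-1}c\ge1/(k\lambda^\star)$. The variance from EBR's constrained program is therefore larger by a factor of at least $k/\lambda^\star$.

\section{Discussion and Future Work}

For well-conditioned bounded pools, the price of high dimension in $c$-optimal design is of order $s\log p$ observations. This is a worst-case statement over pools and targets. For particular problems with $\rho_s<\rho$, biased estimators may do better than $\rho$; see \cite{CCT,vdG} for this effect without a choice of design.

Our lower bound assumes $p\ge n^8$ and does not settle the dependence on $\phi$. The procedure needs bounds on $s$, $\phi$ and $\nu$, and its numerical constants are far from practical. In polynomial time we obtain a loss of $O(\sqrt{ns\log p})$ observations, and we do not know whether $O(s\log p)$ is possible.

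\section{Proofs}

We use the following form of the matrix Chernoff inequality \cite{tropp}. If $Y_1,\dots,Y_k$ are iid $s\times s$ matrices with $0\preccurlyeq Y_t\preccurlyeq RI$ and $\E Y_t\succcurlyeq\lambda I$, then
\begin{equation}\label{eq:chernoff}
\p\Big(\lambda_{\min}\Big(\frac1k\sum_tY_t\Big)\le\frac\lambda2\Big)\le s\,e^{-k\lambda/(8R)} .
\end{equation}
The next result is an auxiliary step, proved in the Appendix.

\begin{proposition}\label{prop:pilot}
Under the assumptions of Theorem \ref{thm:main}, there is a polynomial-time estimator $\tilde\beta$, based on $m\le CqL$ iid draws from $w^0$, such that $\mathcal E=\{\|\tilde\beta-\bs\|_1\le r\}$ has probability at least $1-4/p$.
\end{proposition}

We choose $C_0$ so that $m\le n/2$, $n_2:=n'-n_1\ge n/5$ and $\sqrt{qL/n}\le1/4$. Taking $h=\mathrm e_1$ in assumption 2 gives $\phi\le1$, so $s\le q\le p$.

\begin{proposition}\label{prop:online}
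Let $u_t=\ip{X_t}{\beta_t-\bs}$. On $\mathcal E$, we have $\sum_{t\le n'}\E'u_t^2\le C\nu^2\Delta$.
\end{proposition}

\begin{proof}
In the first two steps, sums over $t$ run from $1$ to $n_1$.

\textbf{Step 1.} We bound the filtering errors $\delta_t=\check y_t-\ip{X_t}{\bs}$. The computation is of the kind used for exponential weights \cite{DT}, and is a discrete analogue of Duncan's filtering identity \cite{duncan}. Let $\pi_0$ be uniform, and put
\[
v_t(\theta)=\ip{X_t}{\theta-\bs},\qquad
Z_t=\sum_\theta\pi_{t-1}(\theta)\exp\frac{2\varepsilon_tv_t(\theta)-v_t(\theta)^2}{4\nu^2}.
\]
The summand divided by $Z_t$ is $\pi_t(\theta)$. By Jensen's inequality,
\[
e^{\delta_t^2/(8\nu^2)}\le\sum_\theta\pi_t(\theta)e^{v_t(\theta)^2/(8\nu^2)}
=\frac1{Z_t}\sum_\theta\pi_{t-1}(\theta)\exp\Big(\frac{\varepsilon_tv_t(\theta)}{2\nu^2}-\frac{v_t(\theta)^2}{8\nu^2}\Big).
\]
The last sum has expectation at most one, by assumption 3 and the independence of $\varepsilon_t$ from $(\pi_{t-1},X_t)$. Taking logarithms and expectations gives $\E'\delta_t^2\le-8\nu^2\,\E'\log Z_t$.

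On $\mathcal E$, rounding $\bs$ gives a point $\theta^\circ\in\mathcal G$ with $\|\theta^\circ-\bs\|_1\le\nu/p$. The product of the $Z_t$ telescopes, and keeping only the term $\theta^\circ$ shows that
\[
\prod_tZ_t\ge\frac1{|\mathcal G|}\exp\sum_t\frac{2\varepsilon_tv_t(\theta^\circ)-v_t(\theta^\circ)^2}{4\nu^2}.
\]
Since $|\mathcal G|\le1+p^s(4rp^2/\nu+2)^s$ and $r/\nu\le4000\sqrt p$, we obtain
\begin{equation}\label{eq:delta}
\sum_t\E'\delta_t^2\le8\nu^2\log|\mathcal G|+2n\nu^2/p^2\le C\nu^2sL .
\end{equation}

\textbf{Step 2.} Put $g_t=u_t-\delta_t$, $\eta=\kappa/r$ and $l_t(e)=g_t\ip{X_t}e$. Then $|l_t(e)|\le|g_t|$, and Hoeffding's lemma gives
\[
\log\sum_e\omega_t(e)\exp(-\eta l_t(e))\le-\eta\,l_t\Big(\frac{\beta_t-\tilde\beta}r\Big)+\frac{\eta^2g_t^2}2 .
\]
The left sides sum to at least $-L-\eta\min_e\sum_tl_t(e)$. On $\mathcal E$, the vector $(\bs-\tilde\beta)/r$ is a convex combination of the vectors $e$, so this minimum is at most $\sum_tl_t((\bs-\tilde\beta)/r)$. Rearranging,
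\[
\sum_tg_tu_t\le\frac{r^2L}\kappa+\frac\kappa2\sum_tg_t^2 .
\]
With $g_t^2\le2u_t^2+2\delta_t^2$, this becomes
\begin{equation}\label{eq:regret}
(1-\kappa)\sum_tu_t^2\le\frac{r^2L}\kappa+\kappa\sum_t\delta_t^2+\sum_tu_t\delta_t .
\end{equation}
For $\kappa=1/4$, the inequality $u_t\delta_t\le u_t^2/4+\delta_t^2$ and \eqref{eq:delta} give $\sum_t\E'u_t^2\le C\nu^2qL$. In the unfiltered version, \eqref{eq:regret} holds with $\delta_t=\varepsilon_t$, and $\E'u_t\varepsilon_t=0$. The choice $\kappa=\sqrt{qL/n}$ then gives $\sum_t\E'u_t^2\le C\nu^2\sqrt{nqL}$.

\textbf{Step 3.} Because $X_t$ is independent of $\beta_t$, we have $\E'u_t^2=\E'\|\beta_t-\bs\|_{\Sigma_w}^2$. By convexity, each term with $t>n_1$ is at most the average of the first $n_1$ terms. There are at most $n_1$ such terms, so the total at most doubles.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}.} We condition on an exploratory sample in $\mathcal E$. Let $\mathcal F_t$ be generated by that sample and $(I_k,y_k)_{k\le t}$.

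\textbf{Part 1. (Remainder)} The $t$th summand of $\hat\gamma$ equals $\gamma+a_{I_t}\varepsilon_t+d_t$, where
\[
d_t=\ip{c}{\beta_t-\bs}-a_{I_t}u_t .
\]
The vector $\beta_t$ is $\mathcal F_{t-1}$-measurable and $\E[a_{I_t}X_t]=c$. Hence the $d_t$ are martingale differences with $\E'd_t^2\le\bar a^2\,\E'u_t^2$. Since $R_n=\sum_td_t/\sqrt{n'}$, the claim follows from Proposition \ref{prop:online}.

\textbf{Part 2. (Variance)} The error $\varepsilon_t$ is independent of $(\mathcal F_{t-1},I_t)$, so all the variables $a_{I_t}\varepsilon_t$ and $d_t$ are mutually uncorrelated. Therefore $n'\,\E'(\hat\gamma-\gamma)^2=\sigma^2V+\E'R_n^2$. Now use $n/n'\le1+2m/n$, $m\le C\Delta$ and $\sigma^2V\le\nu^2\bar a^2$.

\textbf{Part 3. (Normal Limit)} The variables $a_{I_t}\varepsilon_t$ are iid, with variance $\sigma^2V$ and fourth moment at most $C\nu^4\bar a^2V$. Lyapunov's condition holds because $\bar a^2/(Vn)\to0$. Part 1 gives $R_n=o_p(\sigma\sqrt V)$. By the triangle inequality and Proposition \ref{prop:online},
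\[
\Big|\hat\sigma-\Big(\frac1{n'}\sum_t\varepsilon_t^2\Big)^{1/2}\Big|\le\Big(\frac1{n'}\sum_tu_t^2\Big)^{1/2}=o_p(\sigma),
\]
and Chebyshev's inequality then gives $\hat\sigma/\sigma\to_p1$. Finally $n'/n\to1$ and $\p(\mathcal E)\to1$.

\textbf{Part 4. (Second-Order Accuracy)} Put $G_t=a_{I_t}\varepsilon_t/(\sigma\rho)$, $D_t=d_t/(\sigma\rho)$ and $S_t=\sum_{k\le t}(G_k+D_k)$. As $|a_{I_t}|=\rho$, the variable $G_t$ is standard normal and independent of $(\mathcal F_{t-1},I_t)$. Fix $x$, and for $0\le t\le n_1$ define
\[
F_t(v)=\Phi\big((x-v)/\sqrt{n'-t}\big),\qquad\text{so that }|F_t''|\le1/n_2 .
\]
Integrating out $G_t$ gives $\E'F_t(S_t)=\E'F_{t-1}(S_{t-1}+D_t)$. Since $D_t$ is a martingale difference, Taylor's formula yields
\[
|\E'F_t(S_t)-\E'F_{t-1}(S_{t-1})|\le\E'D_t^2/(2n_2).
\]
After time $n_1$ the vector $\beta_t$ is frozen, so $(G_t)_{t>n_1}$ is independent of $(\mathcal F_{n_1},(D_t)_{t>n_1})$. The conditional probability of $\{S_{n'}\le x\}$ is thus $\E'F_{n_1}(S_{n_1}+\sum_{t>n_1}D_t)$. By Taylor's formula again, this is within $\sum_{t>n_1}\E'D_t^2/(2n_2)$ of $\E'F_{n_1}(S_{n_1})$.

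Summing these errors, the conditional probability is within $C\Delta/n$ of $F_0(0)=\Phi(x/\sqrt{n'})$. Removing the conditioning costs at most $4/p$. Replacing $\sqrt{n'}$ by $\sqrt n$ costs at most $Cm/n$. Both are at most $C\Delta/n$. \qed

\medskip
The lower bounds use two lemmas. The first is a reduction to testing in the manner of Ziv and Zakai \cite{ZZ}.

\begin{lemma}\label{lem:chain}
Suppose $\TV(P_\gamma,P_{\gamma+2\ell})\le\tau$ for all $\gamma\in\R$. If a possibly randomized estimator has $P_\gamma(|\hat\gamma-\gamma|\ge\ell)\le\alpha'$ for all $\gamma$, then $\alpha'\ge1-\tau$.
\end{lemma}

\begin{proof}
Let $A_k=P_{2k\ell}(\hat\gamma\ge(2k+1)\ell)$ and $B_k=P_{2k\ell}(\hat\gamma<(2k-1)\ell)$. Then $A_k+B_k\le\alpha'$ and $A_k+B_{k+1}\ge1-\tau$. So $B_{k+1}-B_k\ge1-\tau-\alpha'$ for every $k$. The $B_k$ are bounded, so the right side cannot be positive.
\end{proof}

\begin{lemma}\label{lem:tv}
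For $v>0$ and probability measures $Q_0,Q_1$,
\[
\TV\big(N(-v,1)\otimes Q_1,\ N(v,1)\otimes Q_0\big)\le2\Phi(v)-1+\frac{\varphi(v)}vH^2(Q_0,Q_1).
\]
\end{lemma}

\begin{proof}
Let $q_0,q_1$ be densities and $f=\varphi(x+v)q_1-\varphi(x-v)q_0$. The distance is
\[
\int f_+=\int_{x<0}f+\int_{x>0}f_++\int_{x<0}(-f)_+ .
\]
The first term equals $2\Phi(v)-1$. We have $f=\varphi(v)e^{-x^2/2}(q_1e^{-vx}-q_0e^{vx})$ and
\[
\int_0^\infty(q_1e^{-vx}-q_0e^{vx})_+\,dx=\frac1v(\sqrt{q_1}-\sqrt{q_0})_+^2 .
\]
This bounds the second term. The third is bounded in the same way, with $q_0$ and $q_1$ exchanged.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:sharp}.} By scaling, take $\sigma=1$.

\textbf{Part 1. (Statement (a))} The last assertion of Theorem \ref{thm:main} gives $\sqrt n\,\ell_n\le\rho\,\Phi^{-1}(1-\alpha/2+CqL/n)$. This implies the upper bound once $CqL/n\le\alpha/4$.

For the lower bound, take $h$ feasible for $\rho_s$ with $\ip ch>0$, and let $\bs=\gamma h/\ip ch$. Any procedure can be simulated from $n$ iid variables $W_t\sim N(\gamma/\ip ch,1)$: answer its $t$th query with $\ip{X_t}hW_t$ plus an independent $N(0,1-\ip{X_t}h^2)$ variable. For $\ell>\ell_n$, Lemma \ref{lem:chain} gives $\alpha\ge2-2\Phi(\ell\sqrt n/\ip ch)$, that is, $\ell\ge z\ip ch/\sqrt n$.

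\textbf{Part 2. (The Pool for (b))} From now on $n$ is large, depending only on $\alpha$. Let $N=p^3$ and $x_{i1}=1$. Let the other entries be iid with density $\psi(u)=\cos^2(\pi u/2)$ on $[-1,1]$. Their variance is $1/3-2/\pi^2>1/8$.

Let $\Sigma$ belong to the uniform design. By Hoeffding's inequality, with probability tending to one every entry of $\Sigma-\E\Sigma$ is at most $p^{-4/3}$ in absolute value. The operator norm is then at most $p^{-1/3}$, and so
\begin{equation}\label{eq:rho}
\tfrac18I\preccurlyeq\Sigma\preccurlyeq2I,\qquad \rho^2\le(\Sigma^{-1})_{11}\le(1-8p^{-1/3})^{-1}\le1+n^{-2}.
\end{equation}

We also need a version of soft covering \cite{HV} that is uniform over sequential designs. Let $Q=\psi^{\otimes N}$, and let $\hat Q$ be the empirical distribution of columns $2,\dots,p$ of the pool. Put $\mu^2=\log p/(20n)\le1$ and $K=p^{1/4}$. For $\xi\in[-1,1]^N$, $i\in\{1,\dots,N\}^n$ and $y\in\R^n$, define
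\[
\Lambda_\xi(i,y)=\exp\sum_{t\le n}\big(\mu\xi_{i_t}y_t-\mu^2\xi_{i_t}^2/2\big).
\]
The function $\Lambda_\xi\wedge K$ is $K$-Lipschitz in $y$ for the $\ell_1$ norm. Restrict $y$ to a grid of mesh $p^{-2}$ in $[-p,p]^n$, which leaves at most $p^{7n}$ pairs $(i,y)$. Hoeffding's inequality and a union bound show that, with probability at least $1-2p^{-n}$,
\begin{equation}\label{eq:cover}
\sup_{i,\ \|y\|_\infty\le p}\Big|\int(\Lambda_\xi(i,y)\wedge K)\,d(\hat Q-Q)(\xi)\Big|
\le K\sqrt{\frac{8n\log p}p}+\frac{2Kn}{p^2}\le p^{-1/6}.
\end{equation}
The last step uses $n\le p^{1/8}$. Fix a pool satisfying \eqref{eq:rho} and \eqref{eq:cover}.

\textbf{Part 3. (Sparse Signals That Act as Noise)} Run any sequential procedure on responses $y_t=\mu\xi_{I_t}+\varepsilon_t$. The law of its seed and responses has density $\Lambda_\xi$ with respect to the law $P_0$ for $\xi=0$. Moreover $\E_0\Lambda_\xi^2\le e^{n\mu^2}=p^{1/20}$, so $\E_0(\Lambda_\xi-K)_+\le p^{-1/5}$. By \eqref{eq:cover}, the laws obtained from $\xi\sim\hat Q$ and from $\xi\sim Q$ are at total variation distance at most
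\begin{equation}\label{eq:one}
\tfrac12\big(p^{-1/6}+2p^{-1/5}+K\,P_0(\|y\|_\infty>p)\big)\le2n^{-4/3}.
\end{equation}

Let $s'=s-1$, and give $\bs$ the prior $\gamma\mathrm e_1+\mu\sum_{k\le s'}\mathrm e_{J_k}$, with $J_k$ iid uniform on $\{2,\dots,p\}$. This vector is $s$-sparse, and the responses are
\begin{equation}\label{eq:ideal}
y_t=\gamma+\mu\sum_{k\le s'}\xi^{(k)}_{I_t}+\varepsilon_t ,
\end{equation}
with $\xi^{(k)}$ iid from $\hat Q$. Replace $\hat Q$ by $Q$ for one $k$ at a time. The bound \eqref{eq:one} applies to each replacement, since $\gamma$ and the other $\xi^{(k)}$ can be made part of the seed. Consequently, for each $\ell>\ell_n$, some procedure satisfies
\begin{equation}\label{eq:valid}
\p(|\hat\gamma-\gamma|\ge\ell)\le\alpha+2s'n^{-4/3}\quad\text{for all }\gamma
\end{equation}
in the model \eqref{eq:ideal} with $\xi^{(k)}$ iid from $Q$.

\textbf{Part 4. (Conclusion)} Put
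\[
d=s'\mu^2,\qquad \vartheta=z\varphi(z)\,d/8,\qquad v=(1-\vartheta/3)z,\qquad \ell=(1+\vartheta)v/\sqrt n .
\]
Here $s\log p/(40n)\le d\le1/20$. Consider independent observations
\[
U_{lk}=\xi_{lk}+\frac{\vartheta\gamma}{(1+\vartheta)\mu s'}\quad(l\le n,\ k\le s'),\qquad
W_t=\varepsilon_t+\frac\gamma{1+\vartheta}\quad(t\le n),
\]
where $\xi_{lk}\sim\psi$. They simulate the model in \eqref{eq:valid} exactly. If the $t$th query is to the $l$th distinct index used so far, answer $\mu\sum_kU_{lk}+W_t$.

Changing $\gamma$ by $2\ell$ shifts $\sum_tW_t/\sqrt n$, which is sufficient for $W$, by $2v$. The function $\sqrt\psi$ is absolutely continuous on $\R$ with $\int((\sqrt\psi)')^2=\pi^2/4$. So a shift of $\psi$ by $u$ has $H^2\le\pi^2u^2/4$. Since $H^2$ is subadditive over products, the two laws of $U$ satisfy
\[
H^2\le ns'\,\frac{\pi^2}4\Big(\frac{2\vartheta v}{\mu s'\sqrt n}\Big)^2=\frac{\pi^2v^2\vartheta^2}d .
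\]
Let $\tau$ be the total variation distance between the two laws of $(U,W)$. Lemma \ref{lem:tv} and $\pi^2v\varphi(v)\le5/2$ give
\[
1-\tau\ge2-2\Phi(v)-\frac{5\vartheta^2}{2d}
\ge\alpha+z\varphi(z)\vartheta\Big(\frac23-\frac5{16}\Big)
\ge\alpha+\frac{z^2\varphi(z)^2\,d}{24}.
\]
We have $2s'n^{-4/3}\le40n^{-1/3}d$. For large $n$, therefore, \eqref{eq:valid} would contradict Lemma \ref{lem:chain}. Thus $\ell_n\ge\ell\ge z(1+\vartheta/2)/\sqrt n$. By \eqref{eq:rho}, this is at least $z\rho(1+\vartheta/4)/\sqrt n$ for large $n$, which proves (b). \qed

\section{Appendix}

We prove Proposition \ref{prop:pilot}. Step 1 adapts the golfing scheme of Gross \cite{gross} and Cand\`es and Plan \cite{CP}, including their device of discarding failed batches. All observations here are iid from $w^0$. Fix a set $S$ of size $s$ containing the support of $\bs$.

\begin{lemma}\label{lem:trunc}
Let $f$ be a function of one observation with $\E f^2\le v^2$, $v>0$, and let $k\ge2$ and $B\ge1$ be integers. Put $\bar f=f\mathbf 1\{|f|\le v\sqrt B\}$. From $kB$ observations form $\hat g=(kB)^{-1}\sum_t\bar f_tX_t$, and let $\xi=\hat g-\E[fX]$. With probability at least $1-3e^{-k}$,
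\begin{equation}\label{eq:success}
\|\xi\|_\infty\le\frac{v}{\sqrt B}\Big(3+\frac Lk\Big),\qquad
\|\xi_S\|_2\le9v\sqrt{\frac sB},\qquad
\frac1{kB}\sum_t\bar f_t^2\le3v^2 .
\end{equation}
\end{lemma}

\begin{proof}
For a coordinate $j$, the variable $W=\pm\bar f\ip X{\mathrm e_j}/(v\sqrt B)$ has $|W|\le1$ and $\E W^2\le1/B$. Hence $\E e^{W-\E W}\le e^{1/B}$. Truncation changes each coordinate of $\E[fX]$ by at most $v/\sqrt B$. So $U=k\sqrt B\,\xi/v$ satisfies $\E e^{\pm U_j}\le e^{2k}$, and $\p(|U_j|>2k+x)\le2e^{-x}$. A union bound with $x=k+L$ shows that the first inequality fails with probability at most $e^{-k}$.

The same tail bound gives $(\E|U_j|^k)^{1/k}\le2k+(2\,k!)^{1/k}\le3k$. Minkowski's inequality gives $(\E\|U_S\|_2^k)^{1/k}\le3k\sqrt s$. By Markov's inequality, the second bound fails with probability at most $3^{-k}$. Finally, $\bar f^2/(v^2B)\in[0,1]$ implies $\E\exp(\sum_t\bar f_t^2/(v^2B))\le e^{2k}$. So the third bound fails with probability at most $e^{-k}$.
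\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop:pilot}.} Let $A$ be a large absolute constant, and set
\[
B=\lceil Aq\rceil,\qquad T=\lceil24L\rceil,\qquad J=\lceil\log_2p\rceil,\qquad k_j=\lceil2^{-j}L\rceil+3\quad(0\le j\le J).
\]
Then $T\le25L$ and $\sum_jk_j\le11L$. Divide $m=3TB$ observations into three groups, each made of $T$ blocks of size $B$.

An \emph{attempt at level $j$} applies Lemma \ref{lem:trunc} to the next $k_j$ blocks, with $f$ and $v$ determined by earlier data. It \emph{succeeds} if \eqref{eq:success} holds, and then $\|\xi\|_\infty\le4\cdot2^jv/\sqrt B$. Suppose that levels are visited once each, with attempts repeated until one succeeds, and imagine an unlimited supply of blocks. If level $j$ takes $G_j$ attempts, then given the past,
\[
\E e^{k_jG_j/2}\le\frac{e^{k_j/2}}{1-3e^{-k_j/2}}\le e^{k_j}.
\]
So more than $T$ blocks are needed with probability at most $e^{11L-T/2}\le e^{-L}$.

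\textbf{Step 1. (Localization)} Assumption 2 implies that, for every $h$,
\begin{equation}\label{eq:re}
\|h\|_2\le\frac{\|h\|_\Sigma}\phi+\frac{\|h\|_1}{8\sqrt s}.
\end{equation}
The right side is the support function of the compact convex set $\{\Sigma u+e:\|u\|_\Sigma\le1/\phi,\ \|e\|_\infty\le1/(8\sqrt s)\}$. That set therefore contains the Euclidean unit ball.

The following recursion on the first group is used only in the analysis. Start from $z_0=\sgn(\bs)$. For $j=0,\dots,J$, given $z_j$ with $\|z_j\|_2\le4^{-j}\sqrt s$, write
\[
z_j=\Sigma u_j+e_j,\qquad \|u_j\|_\Sigma\le4^{-j}\sqrt q,\qquad \|e_j\|_\infty\le4^{-j}/8 .
\]
Make attempts at level $j$ with $f=\ip X{u_j}$ and $v=4^{-j}\sqrt q$. Let $\hat g_j=\Sigma u_j+\xi_j$ be the first success, and set $z_{j+1}=(e_j-\xi_j)_S$. Then
\[
\|z_{j+1}\|_2\le4^{-j}\sqrt s\,\big(\tfrac18+9/\sqrt A\big)\le4^{-j-1}\sqrt s ,
\]
so the recursion continues. Telescoping gives
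\[
z_0=\sum_j\hat g_j+z_{J+1}+e',\qquad e'=\sum_j(e_j-\xi_j)_{S^c},\qquad \|e'\|_\infty\le\frac16+\frac8{\sqrt A}\le\frac14 .
\]

Let $|h|^2$ be the average of $\ip{X_t}h^2$ over the first group. We work on three events, each of which fails with probability at most $e^{-L}$:
\begin{itemize}
\item The recursion ends within $T$ blocks.
\item $|h_S|^2\ge\phi^2\|h_S\|_2^2/2$ for all $h$. This follows from \eqref{eq:chernoff} with $R=s$ and $\lambda=\phi^2$.
\item The average of $\varepsilon_t^2$ over the group is at most $4\nu^2$. This follows from $\E e^{\varepsilon_t^2/(4\nu^2)}\le\sqrt2$.
\end{itemize}
The second event gives
\begin{equation}\label{eq:crude}
\|h_S\|_2\le\frac2\phi\big(|h|+\|h_{S^c}\|_1\big).
\end{equation}
By Cauchy--Schwarz and \eqref{eq:success}, $|\ip{\hat g_j}h|\le4^{-j}\sqrt{3qT/k_j}\,|h|\le2^{-3j/2}\sqrt{75q}\,|h|$. Also $\|z_{J+1}\|_2\le\phi/8$, because $q\le p\le2^J$. Adding the contributions, we find for all $h$ that
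\[
|\ip{z_0}h|\le14\sqrt q\,|h|+\tfrac12\|h_{S^c}\|_1 .
\]

Let $\mathcal C$ be the set of $\theta$ whose mean squared residual on the first group is at most $4\nu^2$. If $\mathcal C$ is empty, output $0$. Otherwise put $r_0=56\nu\sqrt q$ and define the compact convex set
\[
\mathcal K=\Big\{\theta\in\mathcal C:\ \|\theta\|_1\le\min_{\theta'\in\mathcal C}\|\theta'\|_1+r_0\Big\}.
\]
Write $h=\theta-\bs$. On our events $\bs\in\mathcal C$, and every $\theta\in\mathcal C$ has $|h|\le4\nu$. Hence
\[
\|\theta\|_1\ge\|\bs\|_1+\ip{z_0}h+\|h_{S^c}\|_1\ge\|\bs\|_1+\tfrac12\|h_{S^c}\|_1-r_0 .
\]
It follows that $\bs\in\mathcal K$, and that $\|h_{S^c}\|_1\le4r_0$ on $\mathcal K$. Inserting $\|h\|_1\le\sqrt s\|h_S\|_2+4r_0$ into \eqref{eq:re} gives, on $\mathcal K$,
\begin{equation}\label{eq:K}
\|h_S\|_2\le\frac{2\|h\|_\Sigma}\phi+\frac{r_0}{\sqrt s},\qquad
\|h\|_1\le280\sqrt q\,\big(\|h\|_\Sigma+\nu\big).
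\end{equation}
Moreover, \eqref{eq:crude} gives $\|h\|_\Sigma\le\|h\|_1\le728q\nu\le2^J\nu$ on $\mathcal K$, since $Aq\le m\le p$.

\textbf{Step 2. (Contraction)} Condition on the first group and pick $\theta_J\in\mathcal K$. For $j=J,\dots,1$, form $\hat g$ from a run of $k_j$ consecutive blocks of the second group, with $f=y-\ip X{\theta_j}$ and $v=2^{j+1}\nu$. Then choose
\[
\theta_{j-1}\in\arg\min_{\theta\in\mathcal K}\ \tfrac12\|\theta-\theta_j\|_\Sigma^2-\ip{\hat g}\theta ,
\]
breaking ties by least Euclidean norm. Do this for every placement of disjoint runs of lengths $k_J,\dots,k_1$, in that order. A placement is determined by the set of blocks it uses. So we obtain at most $2^T=p^{O(1)}$ candidates $\theta_0$, each computed from $J$ convex programs.

Consider the placement that skips exactly the failed attempts. We claim that along it $\|\theta_j-\bs\|_\Sigma\le2^j\nu$ for all $j$. This holds for $j=J$. If it holds at level $j$, then $\E f^2\le(4^j+1)\nu^2\le v^2$, so Lemma \ref{lem:trunc} applies, with $\hat g=\Sigma(\bs-\theta_j)+\xi$. Let $h=\theta_{j-1}-\bs$. The optimality condition, tested at $\bs\in\mathcal K$, together with \eqref{eq:K}, gives
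\[
\|h\|_\Sigma^2\le\ip\xi h\le\frac2\phi\|\xi_S\|_2\|h\|_\Sigma+5r_0\|\xi\|_\infty .
\]
For a successful attempt it follows that
\[
\|h\|_\Sigma^2\le\frac4{\phi^2}\|\xi_S\|_2^2+10r_0\|\xi\|_\infty
\le v^2\Big(\frac{324}A+\frac{1120}{\sqrt A}\Big)\le\frac{v^2}{16}.
\]
This proves the claim at level $j-1$. The placement fits within $T$ blocks with probability at least $1-e^{-L}$. In that case some candidate satisfies $\|\theta_0-\bs\|_\Sigma\le\nu$.

\textbf{Step 3. (Selection)} Condition on the first two groups. Let $\tilde\beta$ be a candidate with the least residual sum of squares on the third group, and let $|h|$ now refer to that group. For a candidate with error $h$, put $D=\|h\|_\Sigma$. By \eqref{eq:K},
\[
W=\frac{\ip Xh^2}{280^2q(D+\nu)^2}\in[0,1],
\]
so $\E e^W\le e^{2\E W}$ and $\E e^{-W}\le e^{-\E W/2}$. By Markov's inequality, with probability at least $1-2e^{-2T}$,
\[
\tfrac12D^2-\epsilon(D+\nu)^2\le|h|^2\le2D^2+\epsilon(D+\nu)^2,\qquad \epsilon=2\cdot280^2/A\le\tfrac18 .
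\]
This holds for all candidates at once with probability at least $1-2e^{-L}$. As in Step 1, the mean squared noise on the group is at most $4\nu^2$ with probability at least $1-e^{-L}$.

On these events the good candidate has $|h|\le2\nu$. By the triangle inequality, the selected candidate has $|h|\le6\nu$. It therefore satisfies $D^2\le4|h|^2+\nu^2\le(13\nu)^2$, and \eqref{eq:K} gives $\|\tilde\beta-\bs\|_1\le3920\,\nu\sqrt q\le r$. The failure probabilities in the three steps total at most $7e^{-L}\le4/p$. \qed

\begin{thebibliography}{99}\small
\bibitem{ACD} E. Arias-Castro, E. Cand\`es and M. Davenport (2013). On the fundamental limits of adaptive sensing. \emph{IEEE Trans. Inform. Theory} 59.
\bibitem{BZ} P. Bellec and C.-H. Zhang (2022). De-biasing the lasso with degrees-of-freedom adjustment. \emph{Bernoulli} 28.
\bibitem{CG} T. T. Cai and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45.
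\bibitem{camilleri} R. Camilleri, J. Katz-Samuels and K. Jamieson (2021). High-dimensional experimental design and kernel bandits. \emph{ICML}.
\bibitem{CP} E. Cand\`es and Y. Plan (2011). A probabilistic and RIPless theory of compressed sensing. \emph{IEEE Trans. Inform. Theory} 57.
\bibitem{CSW} C. Cassel, C.-E. S\"arndal and J. Wretman (1976). Some results on generalized difference estimation and generalized regression estimation for finite populations. \emph{Biometrika} 63.
\bibitem{CCT} O. Collier, L. Comminges and A. Tsybakov (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann. Statist.} 45.
\bibitem{DT} A. Dalalyan and A. Tsybakov (2008). Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. \emph{Mach. Learn.} 72.
\bibitem{duncan} T. Duncan (1970). On the calculation of mutual information. \emph{SIAM J. Appl. Math.} 19.
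\bibitem{EBR} H. Eftekhari, M. Banerjee and Y. Ritov (2020). Design of $c$-optimal experiments for high dimensional linear models. arXiv:2010.12580. Journal version: \emph{Bernoulli} 29 (2023), 652--668.
\bibitem{elfving} G. Elfving (1952). Optimum allocation in linear regression theory. \emph{Ann. Math. Statist.} 23.
\bibitem{gerch} S. Gerchinovitz (2013). Sparsity regret bounds for individual sequences in online linear regression. \emph{J. Mach. Learn. Res.} 14.
\bibitem{gross} D. Gross (2011). Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory} 57.
\bibitem{HV} T. S. Han and S. Verd\'u (1993). Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory} 39.
\bibitem{HL} J. Hodges and E. Lehmann (1970). Deficiency. \emph{Ann. Math. Statist.} 41.
\bibitem{hoppe} F. Hoppe, F. Krahmer, C. Mayrink Verdun, M. Menzel and H. Rauhut (2022). Uncertainty quantification for sparse Fourier recovery. arXiv:2212.14864.
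\bibitem{popart} K. Jang, C. Zhang and K.-S. Jun (2022). PopArt: efficient sparse regression and experimental design for optimal sparse linear bandits. arXiv:2210.15345.
\bibitem{JM} A. Javanmard and A. Montanari (2018). Debiasing the lasso: optimal sample size for Gaussian designs. \emph{Ann. Statist.} 46.
\bibitem{KW} J. Kivinen and M. Warmuth (1997). Exponentiated gradient versus gradient descent for linear predictors. \emph{Inform. and Comput.} 132.
\bibitem{LM} J. Lee and C. Ma (2024). Off-policy estimation with adaptively collected data: the power of online learning. \emph{NeurIPS}.
\bibitem{MK} M. Mutn\'y and A. Krause (2022). Experimental design for linear functionals in reproducing kernel Hilbert spaces. \emph{NeurIPS}.
\bibitem{PR} F. Pukelsheim and S. Rieder (1992). Efficient rounding of approximate designs. \emph{Biometrika} 79.
\bibitem{tropp} J. Tropp (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
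\bibitem{vdG} S. van de Geer (2019). On the asymptotic variance of the debiased Lasso. \emph{Electron. J. Stat.} 13.
\bibitem{VO} L. Voltarelli and R. I. Oliveira (2026). Debiasing the Lasso under weaker tail assumptions. arXiv:2608.04800.
\bibitem{XH} J. Xie and D. Huang (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.
\bibitem{ZZ} J. Ziv and M. Zakai (1969). Some lower bounds on signal parameter estimation. \emph{IEEE Trans. Inform. Theory} 15.
\end{thebibliography}

\end{document}
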